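\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Strong, weak or no equilibrium under price impact]{Strong, weak or no Nash equilibrium: relative investors with price impact and wealth-dependent risk aversion}
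\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ investors who compare their gains with each other and whose average position enters the drift of a stock linearly. For CARA utility, B\"auerle and G\"oll found a critical price impact at which the constant equilibrium switches from long to short. We determine all open-loop Nash equilibria in BMO strategies when the investors share a general utility function on the real line. Its absolute risk aversion is assumed to be bounded, large enough for the individual problems to be well posed, and separated from an explicit critical level near $\pm\infty$. If risk aversion never crosses this level, there is exactly one equilibrium, and it is adapted to the driving Brownian motion. If it crosses the level upwards somewhere, there is no equilibrium. If it crosses only downwards, an equilibrium exists on a suitable probability space and is unique in law, but no equilibrium is adapted to the Brownian motion, even with independent randomization. For decreasing, nonconstant risk aversion, the last case occurs on a whole interval of price impact parameters.
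\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Portfolio game; Price impact; Relative performance; Weak equilibrium; Tanaka's equation}

\noindent{\small\textsc{JEL subject classifications:} C62, C73, G11}

\section{Introduction}

This paper describes the Nash equilibria of the price impact game of B\"auerle and G\"oll \cite{BG24} for investors whose risk aversion depends on wealth. In that game, $n$ investors measure their wealth against that of their competitors, and the drift of the stock is $\mu+\alpha\bar\pi_t$, where $\bar\pi_t$ is their average investment. The most conspicuous finding of \cite{BG24} is a critical value $\alpha_0$. As $\alpha$ passes through it, the constant equilibrium positions tend to $+\infty$ and return from $-\infty$.

Under CARA utility one can dismiss $\alpha_0$ as a single exceptional parameter. However, $\alpha_0$ depends on risk aversion. If risk aversion changes with wealth, the investors' own gains can move the market to the critical point. We ask whether an equilibrium can then exist, and what it looks like.

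Two lines of research are related to this question. The first concerns portfolio games. Relative performance criteria have been analyzed in \cite{ET15,FdR11,LZ19,FZ23}, among others. In particular, \cite{FdR11} shows that an equilibrium may fail to exist when the investors have different trading constraints. In a common market without price impact, \cite{BG23} treats general utility functions by reducing the game to single-investor problems. A drift which depends on the position of a large investor appears in \cite{CC98,KK11}. The paper \cite{BG24} combines both features. It finds the constant equilibria under CARA utility, and under CRRA utility when the drift depends on invested fractions. More recently, \cite{HSZ26} treated a price impact game with random coefficients under a smallness condition, and \cite{Z26} solved a mean field version without common noise and without that condition. Both papers use exponential utility. It is also well known that a demand which increases with the price can produce singular volatility and crashes \cite{GL90,FS97}. There the destabilizing demand comes from a given hedging rule.

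The second line concerns control problems and games which have only weak solutions. The examples in \cite{CDL16,WZ17,PTZ18} are obtained by building an SDE without a strong solution into the coefficients. In \cite{CR22}, such an SDE arises from a planar martingale control problem. In the game considered here the market coefficients are constant and the utility function may be analytic. The singularity is created by the equilibrium condition.

We allow arbitrary competition weights $\theta_i\in[0,1]$ and assume that all investors apply the same utility function $U$ to their relative gains. Write $a=-U''/U'$ and
\begin{equation}\label{eq:astar}
a^*\coloneqq\frac{\alpha}{n\sigma^2}\Big(2+\frac{n-1}{1-\hat\theta}\Big),\qquad \hat\theta\coloneqq\sum_{j=1}^n\frac{\theta_j}{n+\theta_j},
\end{equation}
where $\sigma$ is the volatility and $\alpha\neq0$. Suppose that $a$ is bounded, that $\inf a>\max\{0,2\alpha/(n\sigma^2)\}$, and that $a$ stays away from $a^*$ near $\pm\infty$. For open-loop equilibria in BMO strategies and every time horizon, Theorems \ref{thm:main} and \ref{thm:weak} give the following classification.
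\begin{itemize}
\item[(i)] If $a-a^*$ does not change sign, there is exactly one equilibrium, and it is adapted to the Brownian motion.
\item[(ii)] If $a-a^*$ changes sign, but only from positive to negative, an equilibrium exists on a suitable filtered probability space and is unique in law. No equilibrium is a nonanticipative function of the Brownian motion and of randomness independent of it.
\item[(iii)] If $a(y)<a^*<a(y')$ for some $y<y'$, there is no equilibrium on any filtered probability space.
\end{itemize}
For decreasing absolute risk aversion, the point $\alpha_0$ thus opens up into an interval on which (ii) holds. In this regime there is a moving critical level of wealth. The investors are long below it and short above it. The side on which they leave the level is not determined by the Brownian motion, just as in Tanaka's equation.

The passage to relative positions is taken from \cite{BG23,BG24}. Describing optimality through marginal utility and decoupling the resulting system by a PDE are familiar techniques \cite{HHIRZ14,MPY94}. The two main difficulties are that our PDE has infinite diffusivity at the critical level, and that the equilibrium dynamics lack the symmetry behind the usual proof for Tanaka's equation. We handle the first by Bernstein's method and Kruzhkov's doubling of variables \cite{K67}. For the second we use a resampling argument in the spirit of noise sensitivity \cite{T04}.

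Section \ref{sec:market} describes the market. In Section \ref{sec:general} we settle existence and uniqueness. Section \ref{sec:crossing} is devoted to case (ii) and to the role of $\alpha$.

\section{Price impact market}\label{sec:market}

Fix $T>0$, $n\geq2$, $\mu,\sigma>0$ and $\alpha\neq0$. A \emph{basis} is a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\PP)$ satisfying the usual conditions, together with an $(\cF_t)$-Brownian motion $W$. The filtration may be larger than the one generated by $W$.

There is a bond with price $1$ and a stock. If investor $i$ has initial capital $x_0^i$ and holds the amount $\pi^i_t$ in the stock, then the stock price and her wealth satisfy
\[
\dx S_t=S_t\big((\mu+\alpha\bar\pi_t)\dx t+\sigma\dx W_t\big),\qquad
X^i_t=x_0^i+\int_0^t\pi^i_r\,\frac{\dx S_r}{S_r},\qquad \bar\pi\coloneqq\frac1n\sum_{j=1}^n\pi^j .
\]
The set $\cA$ of admissible strategies consists of all progressively measurable $\pi$ for which there is a constant $C$ with
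\begin{equation}\label{eq:bmo}
\E\Big[\int_\tau^T\pi_t^2\,\dx t\,\Big|\,\cF_\tau\Big]\leq C\quad\text{for all stopping times }\tau\leq T.
\end{equation}

\begin{remark}
Condition \eqref{eq:bmo} says that $\int\pi\,\dx W$ is a BMO martingale. It is stronger than the pathwise square integrability required in \cite{BG24}. It excludes doubling strategies, allows unbounded positions, and is customary for nonconstant equilibria \cite{FdR11,FZ23,HSZ26}. All our statements refer to this class.
\end{remark}

We use the following facts without further mention \cite[Theorems 2.3 and 3.6]{Ka94}. For $\gamma\in\cA$, the stochastic exponential $\cE(\int\gamma\,\dx W)$ is a martingale. The class defined by \eqref{eq:bmo} does not change if $\PP$ is replaced by the measure with this density process. The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{Optimization under general utility with linear price impact}\label{sec:general}

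For weights $\theta_i\in[0,1]$, the relative gain of investor $i$ is
\[
Y^i_t\coloneqq X_t^i-x_0^i-\frac{\theta_i}{n}\sum_{j\neq i}(X^j_t-x_0^j).
\]
She maximizes $\E[U(Y_T^i)]$, where $U\in C^2(\R)$ and $U'>0$. For $U(y)=-e^{-y/\delta}$ this is, up to a positive factor, the objective of \cite[Section 3]{BG24} with $\delta_i=\delta$.

\begin{definition}
A vector $(\pi^1,\ldots,\pi^n)\in\cA^n$ is a \emph{Nash equilibrium} on a given basis if, for each $i$, the strategy $\pi^i$ maximizes $\E[U(Y^i_T)]$ over $\cA$ when the processes $\pi^j$, $j\neq i$, are held fixed. Strategies which agree $\dx t\otimes\PP$-a.e.\ are identified.
\end{definition}

Note that $\hat\theta\leq n/(n+1)$, and put
\[
\lambda\coloneqq\frac\mu\sigma,\qquad k\coloneqq\frac{\alpha}{n\sigma^2},\qquad w\coloneqq k\,\frac{n-\hat\theta}{1-\hat\theta},\qquad q\coloneqq w^2-k^2>0 .
\]
The critical level \eqref{eq:astar} is $a^*=w+k$. With $a=-U''/U'$, $\underline a=\inf a$ and $\overline a=\sup a$, we assume throughout that
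\begin{itemize}
\item[(A1)] $\max\{0,2k\}<\underline a\leq\overline a<\infty$,
\item[(A2)] $\liminf_{|y|\to\infty}|a(y)-a^*|>0$.
\end{itemize}
For CARA utility these are the conditions $\alpha<\alpha_{\max}$ and $\alpha\neq\alpha_0$ of \cite{BG24}. If $a$ has limits at $\pm\infty$, (A2) excludes at most two values of $\alpha$. By (A1) we may normalize $U(\infty)=0$, and then
\begin{equation}\label{eq:U}
\underline a\,|U|\leq U'\leq\overline a\,|U|,\qquad e^{-\overline a|z|}\leq U'(y+z)/U'(y)\leq e^{\overline a|z|}.
\end{equation}

\subsection{Best responses}

Define the rescaled relative positions and the market price of risk by
\[
u^i\coloneqq\sigma\Big(\pi^i-\frac{\theta_i}n\sum_{j\neq i}\pi^j\Big),\qquad\Lambda\coloneqq\frac{\mu+\alpha\bar\pi}\sigma .
\]
The linear map from $(\pi^i)$ to $(u^i)$ is invertible, since
\[
\sigma\bar\pi=\frac1{1-\hat\theta}\sum_{j=1}^n\frac{u^j}{n+\theta_j},\qquad\sigma\pi^i=\frac n{n+\theta_i}\big(u^i+\theta_i\sigma\bar\pi\big).
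\]
Hence
\[
\dx Y^i=u^i(\dx W+\Lambda\,\dx t),\qquad\Lambda=\lambda+\sum_{j=1}^nw_ju^j,\qquad w_j\coloneqq\frac{nk}{(1-\hat\theta)(n+\theta_j)},
\]
and $\sum_jw_j=w$. If investor $i$ alone deviates, from $u^i$ to $u^i+h$ with $h\in\cA$, then $\Lambda$ changes to $\Lambda+kh$. Her new relative gain $Y^{i,h}$ therefore satisfies
\begin{equation}\label{eq:deviation}
e^{-2k(Y^{i,h}-Y^i)}=\cE\Big(-2k\int h\,\dx W^i\Big),\qquad W^i\coloneqq W+\int(\Lambda+ku^i)\,\dx t .
\end{equation}

\begin{lemma}\label{lem:br}
Let $(\pi^1,\ldots,\pi^n)\in\cA^n$.
\begin{itemize}
\item[a)] Suppose that $\pi^i$ is a best response. Then $U'(Y_T^i)$ is integrable, and $M_t^i\coloneqq\E[U'(Y_T^i)\,|\,\cF_t]$ satisfies $c\leq M^i/U'(Y^i)\leq C$. Under the measure $\PP^i$ with density proportional to $M_T^i$, the process $W^i$ is a Brownian motion and every $\gamma\in\cA$ satisfies \eqref{eq:bmo}.
\item[b)] If $U'(Y^i_T)$ is a constant multiple of $\cE(-\int(\Lambda+ku^i)\dx W)_T$, then $\pi^i$ is a best response.
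\end{itemize}
\end{lemma}

\begin{proof}
a) The investor can choose $u^i=0$. Hence $U(Y^i_T)$ is integrable, and by \eqref{eq:U} so is $U'(Y_T^i)$. She can also switch to $u^i=0$ at time $t$ on any event in $\cF_t$. Thus $\E[|U(Y_T^i)|\,|\,\cF_t]\leq|U(Y_t^i)|$, which gives the upper bound on $M^i$. Since $u^i,\Lambda\in\cA$, we have $\E[|Y^i_T-Y^i_\tau|\,|\,\cF_\tau]\leq C$ for all stopping times $\tau$. The lower bound follows from \eqref{eq:U} and Jensen's inequality.

Let $\tau$ be a stopping time such that $W^i$ is bounded on $[0,\tau]$. For small $|\eps|$ take $h=-\eps\mathbf 1_{[0,\tau]}/(2k(1+\eps W^i))$. By \eqref{eq:deviation},
\[
Y^{i,h}_T=Y^i_T-\frac1{2k}\log(1+\eps W^i_\tau).
\]
By \eqref{eq:U} we may differentiate the expected utility at $\eps=0$, and we obtain $\E[U'(Y^i_T)W^i_\tau]=0$. So $W^i$ is a local $\PP^i$-martingale, and a Brownian motion by L\'evy's theorem.

Let $\gamma\in\cA$. For large $C$ and every $\tau$, the event $\{\int_\tau^T\gamma^2\dx t<C,\ |Y_T^i-Y^i_\tau|<C\}$ has probability at least $1/2$ given $\cF_\tau$. On this event $M_T^i/M^i_\tau$ is bounded below. Hence $\PP^i(\int_\tau^T\gamma^2\dx t<C\,|\,\cF_\tau)\geq c$. Applying this at the successive times at which $\int\gamma^2\dx t$ has grown by $C$ gives geometric tails, and so \eqref{eq:bmo} holds under $\PP^i$.

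b) Since $a\geq2k$, we have $U(y+z)\leq U(y)+U'(y)(1-e^{-2kz})/(2k)$ for all $y,z$. Insert $y=Y^i_T$ and $z=Y_T^{i,h}-Y^i_T$. The last term has expectation zero, because the process in \eqref{eq:deviation} is a martingale under the measure with density proportional to $U'(Y^i_T)$.
\end{proof}

In the situation of a), Girsanov's theorem gives $\dx[M^i,W]=-M^i(\Lambda+ku^i)\dx t$. Consequently,
\begin{equation}\label{eq:M}
M^i=M_0^i\,\cE\Big(-\int(\Lambda+ku^i)\dx W\Big)\,O^i,
\end{equation}
where $O^i$ is a positive local martingale with $O_0^i=1$ and $[O^i,W]=0$. This factor accounts for risks in the filtration which cannot be hedged. Next we rule out asymmetric equilibria.

\begin{lemma}\label{lem:sym}
In every Nash equilibrium, $u^1=\cdots=u^n$.
\end{lemma}

\begin{proof}
Fix $i\neq j$ and work under $\PP^j$. Put $\zeta=u^i-u^j$, $\Delta=Y^i-Y^j$ and $N=M^i/M^j$. Then $N$ is a martingale, and
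\[
\dx\Delta=\zeta(\dx W^j-ku^j\dx t),\qquad\dx N=-kN\zeta\,\dx W^j+\dx N^\perp
\]
for a local martingale $N^\perp$ with $[N^\perp,W]=0$. For $r\in\R$, the process $H^r\coloneqq Ne^{r\Delta}$ satisfies
\begin{equation}\label{eq:H}
\dx H^r=H^r\zeta\big((r-k)\dx W^j+\gamma^r\dx t\big)+e^{r\Delta}\dx N^\perp,\qquad\gamma^r\coloneqq\tfrac12r^2\zeta-rku^i .
\end{equation}
Choose $k<r_1<\underline a$ and $r_2>\overline a$, and let $\Phi=(H^{r_1}-1)(H^{r_2}-1)$. By Lemma \ref{lem:br}, $\log N_t=-\rho_t\Delta_t+O(1)$ with $\rho_t\in[\underline a,\overline a]$, and the error term vanishes at $T$. Therefore $\Phi^+$ is bounded and $\Phi_T^+=0$.

The bracket $[H^{r_1},H^{r_2}]$ is nondecreasing. On $\{\Phi_->0\}$ the two factors of $\Phi_-$ have the same sign. On this set the $\dx W^j$ and $\dx t$ terms of $(H_-^{r_2}-1)\dx H^{r_1}+(H_-^{r_1}-1)\dx H^{r_2}$ therefore add up to a multiple of $\dx W^j+\gamma\,\dx t$, where $\gamma$ is a convex combination of $\gamma^{r_1}/(r_1-k)$ and $\gamma^{r_2}/(r_2-k)$. Put $\gamma=0$ elsewhere. By the Tanaka--Meyer formula, $\Phi^+$ is a bounded submartingale under $\cE(-\int\gamma\,\dx W^j)_T\cdot\PP^j$. Thus $\Phi\leq0$, which means that $N$ lies between $e^{-r_1\Delta}$ and $e^{-r_2\Delta}$.

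It follows that $G\coloneqq1-H^k$ satisfies $G\Delta\geq c\Delta^2$ and $|G|\leq C|\Delta|$ as long as $|\Delta|\leq1$. Moreover, $[G,\Delta]=0$ by \eqref{eq:H}. Let $\tau$ be the first time, capped at $T$, at which $|\Delta|=1$ or $\int_0^\cdot((u^i)^2+(u^j)^2)\dx t=\eta^2$. The drift of $\Delta$ on $[0,\tau]$ has variation at most $|k|\eta\langle\Delta\rangle_\tau^{1/2}$. For small $\eta$, integration by parts and the inequalities of Cauchy--Schwarz and Doob give
\[
c\,\E^j[\langle\Delta\rangle_\tau]\leq\E^j[G_\tau\Delta_\tau]\leq C\,\E^j\int_0^\tau|\Delta|\,|\zeta|\,(|u^i|+|u^j|)\,\dx t\leq C\eta\,\E^j[\langle\Delta\rangle_\tau].
\]
The constants do not depend on $\eta$. So $\Delta=0$ on $[0,\tau]$ if $\eta$ is small enough. We restart the argument at $\tau$ with the same $\eta$, and reach $T$ after almost surely finitely many steps.
\end{proof}

In an equilibrium we now drop the index from $u$ and $Y$, and write $M=M^1$ and $O=O^1$. Then $\Lambda=\lambda+wu$ and
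\begin{equation}\label{eq:chi}
\pi^i=\chi_i\frac u\sigma,\qquad\chi_i\coloneqq\frac1{n+\theta_i}\Big(n+\theta_i\frac{n-\hat\theta}{1-\hat\theta}\Big)>0.
\end{equation}
Define
\[
\Psi(y)\coloneqq-\log U'(y)-a^*y,\qquad B_t\coloneqq W_t+\lambda t,\qquad s_t\coloneqq\tfrac12\lambda^2(T-t),
\]
and let $\PP^0\coloneqq\cE(-\lambda W)_T\cdot\PP$, under which $B$ is a Brownian motion. Note that $\Psi'=a-a^*$. Finally, put $K_t\coloneqq-\log M_t-a^*Y_t-s_t$. From Lemma \ref{lem:br}, \eqref{eq:M} and $a^*(2w-a^*)=q$ we obtain
\begin{equation}\label{eq:system}
\begin{cases}
\dx Y=u\,\dx B+wu^2\dx t,\quad Y_0=0,\quad u\in\cA,\\[2pt]
\dx K=\lambda\,\dx B-\frac q2u^2\dx t-\dx\log O,\\[2pt]
K_{T-}=K_T=\Psi(Y_T),\quad K-\Psi(Y)\text{ is bounded}.
\end{cases}
\end{equation}
Here $K_{T-}=K_T$ holds because $Y_T$ is $\cF_{T-}$-measurable.

\subsection{An auxiliary equation}

For a function $f(s,y)$ let
\[
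\cN f\coloneqq f_{yy}+2wf_y+q-f_y^2f_s .
\]
The ansatz $K_t=\kappa(s_t,Y_t)$ in \eqref{eq:system} leads to $\cN\kappa=0$. The next lemma makes the connection precise.

\begin{lemma}\label{lem:comp}
Assume \eqref{eq:system}. Let $f\in C^{1,2}([0,s_0]\times\R)$ have bounded first derivatives, and put $D_t=K_t-f(s_t,Y_t)$. There is an equivalent measure under which $e^{-D}$ is a local submartingale if $\cN f\geq0$, and a local martingale if $\cN f=0$.
\end{lemma}

\begin{proof}
The processes $\zeta=\lambda-f_yu$ and $\gamma=\frac12f_s(\lambda+f_yu)-\frac12\zeta$ belong to $\cA$. By It\^o's formula,
\begin{equation}\label{eq:D}
\dx D=\zeta(\dx B+\gamma\,\dx t)+\tfrac12\zeta^2\dx t-\tfrac12u^2\cN f\,\dx t-\dx\log O .
\end{equation}
With $\widetilde W=B+\int\gamma\,\dx t$ this reads $e^{-D}=e^{-D_0}\,O\,\cE(-\int\zeta\,\dx\widetilde W)\exp(\frac12\int u^2\cN f\,\dx t)$. Under $\cE(-\int(\lambda+\gamma)\dx W)_T\cdot\PP$, the processes $\widetilde W$ and $O$ are orthogonal local martingales.
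\end{proof}

The diffusion coefficient of the equation $\cN\kappa=0$ is $\kappa_y^{-2}$, which is infinite at a critical point. We show that classical solutions exist nevertheless. Recall that a function is \emph{quasiconcave} if its upper level sets are intervals. Fix $\bar s=s_0+1$.

\begin{proposition}\label{prop:pde}
Let $\psi$ be quasiconcave and $L$-Lipschitz. Assume that outside a compact interval $\psi$ is $C^1$ with $|\psi'|\geq c_0>0$. Then $\cN\kappa=0$ has a solution $\kappa\in C^{1,2}((0,\bar s]\times\R)$ with the following properties.
\begin{itemize}
\item[a)] $\kappa_y$ and $\kappa-\psi$ are bounded, and $\kappa(s,\cdot)\to\psi$ uniformly as $s\downarrow0$.
\item[b)] On $[\eta,\bar s]\times\R$, for each $\eta>0$, $\kappa_s$ is bounded and $\kappa_y$ is Lipschitz in $(s,y)$.
\item[c)] If $\psi$ is monotone, $\kappa_y$ has no zero. Otherwise $\kappa_y(s,\cdot)$ has exactly one zero, which is a locally Lipschitz function of $s>0$.
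\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: Approximation.} We choose smooth quasiconcave functions $\psi_j\to\psi$, uniformly, with bounded derivatives of all positive orders and
\begin{equation}\label{eq:compatible}
|\psi_j'|\leq L+1,\qquad|\psi_j''+2w\psi_j'+q|\leq C_j(\psi_j')^2 .
\end{equation}
If $\psi$ is monotone, we mollify it and add $\pm j^{-1}\arctan$, so that $|\psi'_j|$ is bounded away from zero. Otherwise $\psi(\pm\infty)=-\infty$, and $\psi$ has a maximum point $y_0$. We mollify $\psi'$ at scale $1/j$ and add $j^{-1}(y_0-y)e^{-(y-y_0)^2}$. With a smooth cutoff, we replace the result on $|y-y_0|\leq1/j$ by $\frac q{2w}(e^{-2w(y-y_0)}-1)$ and leave it unchanged on $|y-y_0|\geq2/j$. This defines $\psi_j'$, and we set $\psi_j(y_0)=\psi(y_0)$. Then $\psi_j'$ has the strict sign of $y_0-y$, and $\psi_j''+2w\psi_j'+q=0$ near $y_0$. So \eqref{eq:compatible} holds for large $j$.

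Take $\eps_j>0$ with $\eps_j(1+C_j)\to0$, and solve
\begin{equation}\label{eq:reg}
\big((\kappa^j_y)^2+\eps_j\big)\kappa^j_s=\kappa^j_{yy}+2w\kappa^j_y+q,\qquad\kappa^j(0,\cdot)=\psi_j .
\end{equation}
After truncating the coefficients for $|\kappa^j_y|>L+1$, this equation is uniformly parabolic. It has a smooth solution such that $\kappa^j-\psi_j$ and its derivatives are bounded \cite[Chapter V, \S8]{LSU68}. The maximum principle, applied to the differentiated equations, gives $|\kappa^j_y|\leq L+1$ and $|\kappa^j_s|\leq C_j$. In particular, the truncation is inactive. By \eqref{eq:compatible}, the functions $\psi_l\pm C_ls$ are super- and subsolutions of the differential equation in \eqref{eq:reg} for all $l$. Hence
\begin{equation}\label{eq:barrier}
\|\kappa^j(s,\cdot)-\psi\|_\infty\leq C_ls+2\|\psi_l-\psi\|_\infty+\|\psi_j-\psi\|_\infty .
\end{equation}

For every $r\in\R$, the function $\kappa^j-qs/\eps_j-r$ solves a linear homogeneous parabolic equation and has no zeros for large $|y|$. By Sturm's theorem, its number of sign changes in $y$ does not increase with $s$ \cite{A88}. Thus $\kappa^j(s,\cdot)$ remains quasiconcave. Together with \eqref{eq:barrier} and $|\psi'|\geq c_0$, this gives a compact interval $I_0$, independent of $j$ and $s$, outside of which $\kappa^j_y\psi'\geq0$. By mollifying $\psi'$ and cutting it off, we find a smooth function $g$ such that $g-\psi$, $g'$ and $g''$ are bounded, $g'\kappa^j_y\geq0$ everywhere, and $|g'|\geq c_0$ outside a compact interval $I_1$.

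\emph{Step 2: The time derivative.} From now on, $j$ is large and constants do not depend on $j$. We drop the index and write $p=\kappa_y$, $v=\kappa_s$ and
\[
z\coloneqq(p^2+\eps)v=p_y+2wp+q,\qquad\cL f\coloneqq(p^2+\eps)f_s-f_{yy}-2(w-pv)f_y .
\]
Differentiating \eqref{eq:reg} gives $\cL p=\cL v=0$. Moreover,
\[
\cL(sv)=z,\qquad\cL(p^2)=-2p_y^2,\qquad\cL\kappa=q+2p^2v .
\]
For large $m$,
\[
\cL(sv-mp^2+ms)\geq q+(p_y+2mp_y^2)+(2wp+mp^2)\geq q-\frac1{8m}-\frac{w^2}m\geq0 .
\]
The maximum principle yields $sv\geq-C$.

For the upper bound consider
\[
\Theta\coloneqq sv+m_1p^2+(\kappa-g)-m_2\arctan\kappa .
\]
Where $v\geq1$ we have $\cL\arctan\kappa\geq q/(1+\kappa^2)$, and therefore
\begin{equation}\label{eq:Theta}
\cL\Theta\leq\big(C_0+3z-2m_1p_y^2\big)-2|g'|\,|p|\,v-\frac{m_2q}{1+\kappa^2},
\end{equation}
with $C_0$ independent of $m_1$ and $m_2$. Choose $m_1$ such that $m_1q^2/2\geq C_0+q$. Since $z\leq p_y+C$, the bracket in \eqref{eq:Theta} is bounded above by a constant $C'$. Choose $m_2$ such that $m_2q/(1+\kappa^2)\geq C'$ for $y\in I_1$. We claim that $\cL\Theta\leq0$ wherever $v$ exceeds a large constant $v_0$.
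\begin{itemize}
\item If $z\leq q/4$, then $p^2\leq q/(4v)$ is small. Thus $p_y\leq-q/2$, and the bracket is negative.
\item If $y\in I_1$, the last term of \eqref{eq:Theta} dominates the bracket.
\item If $z>q/4$ and $y\notin I_1$, then $p^2v\geq q/8$ because $\eps_jC_j\to0$. Thus $2|g'||p|v\geq2c_0\sqrt{qv/8}\geq C'$.
\end{itemize}
This proves the claim. Since $\Theta-sv$ is bounded, $\cL\Theta\leq0$ holds wherever $\Theta$ is large. By the maximum principle $\Theta\leq C$. Altogether, $|v|\leq C/s$.

\emph{Step 3: The mixed derivative.} For $s\geq\eta$ we have bounds $|v|\leq V$, $2|w-pv|\leq b$ and $(p^2+\eps)^{-1}\geq c_1$. Consider the diffusion with generator $2c_1(\partial_r^2+b\,\partial_r)$ started at $r\geq0$. Let $\omega(s,r)$ be $2V$ times the probability that it has not hit zero by time $s-\eta$. Then
\[
\omega_r\geq0,\qquad\omega_s=2c_1(\omega_{rr}+b\,\omega_r)\leq0,\qquad\omega(s,0)=0,\qquad\omega(\eta,r)=2V\ \text{ for }r>0 .
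\]
Write $\cL v=0$ as $v_s=\mathcal D_yv$. On $\{y>y'\}$, the functions $\pm(v(s,y)-v(s,y'))$ solve $f_s=(\mathcal D_y+\mathcal D_{y'})f$, and $\omega(s,y-y')$ is a supersolution of this equation. Comparison gives $|v(s,y)-v(s,y')|\leq\omega(s,y-y')$. For $s\geq2\eta$ we have $\omega(s,r)\leq C_\eta r$, and so $|p_s|=|v_y|\leq C_\eta$.

\emph{Step 4: The limit.} For $s\geq2\eta$, the functions $p^j$, $v^j$, $p^j_s$ and $p^j_y$ are bounded uniformly in $j$. By $\cL p=0$, so is $p^j_{yy}$. Along a subsequence, $\kappa^j$ and $p^j$ converge locally uniformly to some $\kappa$ and $\kappa_y$. By interpolation, $p^j_y\to\kappa_{yy}$ locally uniformly as well. At a zero of $\kappa_y$, \eqref{eq:reg} gives $\kappa_{yy}=-q<0$. So $\kappa_y(s,\cdot)$ has at most one zero, and this zero is a global maximum point of $\kappa(s,\cdot)$.

By \eqref{eq:reg}, $v^j$ converges locally uniformly on $\{\kappa_y\neq0\}$. As the $v^j$ are uniformly Lipschitz in $y$, they converge locally uniformly everywhere. Hence $\kappa\in C^{1,2}$ and $\cN\kappa=0$. Property a) follows from \eqref{eq:barrier}, and b) from the estimates. If $\psi$ is monotone, then $\kappa(s,\cdot)$ is unbounded above and has no critical point. Otherwise it has a maximum point. This point is locally Lipschitz in $s$ by b) and because $\kappa_{yy}=-q$ there.
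\end{proof}

\subsection{Solution}

We say that $a$ \emph{crosses $a^*$ upwards} if $a(y)<a^*<a(y')$ for some $y<y'$. Since $\Psi'=a-a^*$, this happens if and only if $\Psi$ is not quasiconcave.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{itemize}
\item[a)] There is a basis which carries a Nash equilibrium if and only if $a$ does not cross $a^*$ upwards.
\item[b)] In this case, let $\kappa$ be given by Proposition \ref{prop:pde} for $\psi=\Psi$, and put $p(t,y)\coloneqq\kappa_y(s_t,y)$. Every Nash equilibrium on every basis satisfies
\begin{equation}\label{eq:equilibrium}
\pi^i_t=\frac{\chi_i}{p(t,Y_t)}\,\frac\mu{\sigma^2},\qquad\dx Y_t=\frac{\lambda}{p(t,Y_t)}\,\dx B_t+\frac{w\lambda^2}{p(t,Y_t)^2}\,\dx t,\qquad Y_0=0 .
\end{equation}
The joint law of $W$, $Y$ and the strategies is the same for all equilibria.
\item[c)] If $a\geq a^*$ everywhere or $a\leq a^*$ everywhere, then every basis carries exactly one Nash equilibrium, and it is adapted to the filtration of $W$. All positions are positive in the first case and negative in the second.
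\end{itemize}
\end{theorem}

\begin{proof}
In Steps 1 to 4 we suppose that an equilibrium is given, so that \eqref{eq:system} holds.

\emph{Step 1: The terminal gain avoids the wells of $\Psi$.} Let
\[
\psi(y)\coloneqq\min\Big\{\sup_{z\leq y}\Psi(z),\ \sup_{z\geq y}\Psi(z)\Big\}\geq\Psi(y).
\]
We claim that $\Psi(Y_T)=\psi(Y_T)$. Let $L$ be a Lipschitz constant of $\Psi$ and let $\eta>0$. Choose a smooth, even, concave function $\phi$ which is constant near zero, affine near $\pm\infty$, and satisfies $\phi(0)\geq-\eta$ and $\phi(y)\leq-L|y|$. Since $\phi''=0$ wherever $\phi'=0$, we have $\phi''+2w\phi'+q\geq-C_\eta(\phi')^2$.

For any $y_1$, the function $f(s,y)=\Psi(y_1)+\phi(y-y_1)-C_\eta s$ thus satisfies $\cN f\geq0$ and $f\leq\Psi$. In Lemma \ref{lem:comp}, $e^{-D}$ is then a bounded submartingale with $e^{-D_T}\leq1$, so $D\geq0$. Hence there is $t_\eta<T$ such that
\begin{equation}\label{eq:rim}
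K_t\geq\Psi(y_1)-2\eta\quad\text{whenever }t\geq t_\eta\text{ and }Y_t=y_1 .
\end{equation}

Now fix $y_1<y_2$ and $t\in[t_\eta,T)$, and put $m=\min\{\Psi(y_1),\Psi(y_2)\}-2\eta$. Let $f$ be the affine function of $s$ alone with $f(s_t)=m$ and $f(0)=\min\{m,\min_{[y_1,y_2]}\Psi\}$. Then $\cN f=q>0$. Let $\tau$ be the first exit time of $Y$ from $(y_1,y_2)$ after $t$, capped at $T$. On $\{y_1<Y_t<y_2\}$, the process $D$ is bounded on $[t,\tau]$, and $D_\tau\geq0$ by \eqref{eq:rim} and the terminal condition. Lemma \ref{lem:comp} gives $K_t\geq m$ on this event. Letting $t\uparrow T$ and $\eta\downarrow0$, we obtain
\[
\Psi(Y_T)\geq\min\{\Psi(y_1),\Psi(y_2)\}\quad\text{a.s.\ on }\{y_1<Y_T<y_2\}.
\]
Taking all rational $y_1,y_2$ proves the claim.

\emph{Step 2: The equilibrium has feedback form.} If $\Psi(\pm\infty)=\infty$, then $\psi\equiv\infty$, which contradicts Step 1. In all other cases, (A2) shows that $\psi=\Psi$ outside a compact interval. Moreover, $\psi$ is quasiconcave and Lipschitz. Let $\kappa$ be given by Proposition \ref{prop:pde} for $\psi$, and put $p(t,y)=\kappa_y(s_t,y)$.

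Apply Lemma \ref{lem:comp} to $f(s,y)=\kappa(s+\eta,y)$. Then $e^{-D}$ is a bounded martingale, so Step 1 implies $|D_t|\leq\|\kappa(\eta,\cdot)-\psi\|_\infty$. As $\eta\downarrow0$, we get $K_t=\kappa(s_t,Y_t)$. Taking the covariation with $W$ yields
\begin{equation}\label{eq:feedback}
p(t,Y_t)\,u_t=\lambda\qquad\dx t\otimes\PP\text{-a.e.}
\end{equation}
Equation \eqref{eq:D} with $f=\kappa$ now shows that $O=1$. With $A_t\coloneqq\int_0^tu_r^2\,\dx r$ we therefore have
\begin{equation}\label{eq:K}
\kappa(s_t,Y_t)=\kappa(s_0,0)+\lambda B_t-\tfrac q2A_t .
\end{equation}

\emph{Step 3: $\Psi$ has no wells.} We show that $\PP(Y_T\in J)>0$ for every compact interval $J$ with nonempty interior. By Step 1 this forces $\Psi=\psi$, so that $a$ does not cross $a^*$ upwards and \eqref{eq:equilibrium} holds.

Under $\PP^0$ we can write $Y_t=\beta_{A_t}+wA_t$ with a Brownian motion $\beta$, on an extension of the space if necessary. Since $p$ is bounded, $A_T\geq r_0$ for a constant $r_0>0$. The event that $\beta_r+wr\in J$ for all $r\in[r_0,r_1]$ has probability at least $ce^{-Cr_1}$. Suppose that $Y_T\notin J$ almost surely. On the event just described we then have $A_T>r_1$, and $Y_t\in J$ at the time $t$ with $A_t=r_1$. By \eqref{eq:K}, this requires $\lambda\max_{t\leq T}B_t\geq qr_1/2-C$. The latter has probability at most $Ce^{-cr_1^2}$, which is a contradiction for large $r_1$.

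\emph{Step 4: Uniqueness in law.} Under $\QQ\coloneqq\cE(-\int(\lambda+wu)\dx W)_T\cdot\PP$, the process $Y$ is a martingale. Thus $Y_t=\beta_{A_t}$ for a $\QQ$-Brownian motion $\beta$. By \eqref{eq:feedback}, the inverse $\vartheta$ of $A$ solves the ODE
\begin{equation}\label{eq:clock}
\dot\vartheta_r=\lambda^{-2}p(\vartheta_r,\beta_r)^2,\qquad\vartheta_0=0,
\end{equation}
until it reaches $T$. The solution is unique by Proposition \ref{prop:pde} b). So $Y$ is a fixed measurable function of $\beta$, and its law under $\QQ$ is determined. The process $u$, the Brownian motion $W=\int u^{-1}\dx Y-\int(\lambda+wu)\dx t$ and the density $\dx\PP/\dx\QQ$ are functionals of $Y$. This proves b).

\emph{Step 5: Existence.} Let $\Psi$ be quasiconcave, and let $\beta$ be a Brownian motion under a measure $\QQ$, with augmented filtration $(\cF^\beta_r)$. Solve \eqref{eq:clock} up to the time $r^*\leq\infty$ at which $\vartheta$ reaches $T$, and write $p_r=p(\vartheta_r,\beta_r)$. The zero set of $p$ is empty or the graph of a locally Lipschitz function $y^*$. In the second case, $\beta_r-y^*(\vartheta_r)$ is a semimartingale with quadratic variation $r$, and so it spends no time at zero. Hence $p_r\neq0$ for almost all $r$, and $\vartheta$ is strictly increasing. From $\cN\kappa=0$ we obtain
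\begin{equation}\label{eq:Kclock}
\dx\kappa(s_{\vartheta_r},\beta_r)=p_r\,\dx\beta_r-\big(wp_r+\tfrac q2\big)\dx r .
\end{equation}
We have $|wp_r|\leq q/4+w^2p_r^2/q$ and $\int_0^{r^*}p_r^2\,\dx r\leq\lambda^2T$, and $\kappa-\Psi$ is bounded. For finite stopping times $\rho\leq\rho'\leq r^*$ it follows that
\[
\tfrac q4(\rho'-\rho)\leq C+L|\beta_{\rho'}-\beta_\rho|+\int_\rho^{\rho'}p_r\,\dx\beta_r .
\]
Take $\rho'=r^*\wedge(\rho+m)$. Then $x=\E_\QQ[\rho'-\rho\,|\,\cF^\beta_\rho]$ satisfies $qx/4\leq C+L\sqrt x$. Letting $m\to\infty$ gives
\begin{equation}\label{eq:rstar}
\E_\QQ[r^*-\rho\,|\,\cF^\beta_\rho]\leq C,
\end{equation}
and in particular $r^*<\infty$.

Let $A:[0,T]\to[0,r^*]$ be the inverse of $\vartheta$. Put $\cF_t=\cF^\beta_{A_t}$, $Y_t=\beta_{A_t}$ and $u_t=\lambda/p(t,Y_t)$, with $u_t=0$ on the null set of times at which $p(t,Y_t)=0$. Then $A_t=\int_0^tu_r^2\,\dx r$, and $u$ satisfies \eqref{eq:bmo} under $\QQ$ by \eqref{eq:rstar}. By L\'evy's theorem, $\widetilde W_t\coloneqq\lambda^{-1}\int_0^{A_t}p_r\,\dx\beta_r$ is a Brownian motion, and $\dx Y=u\,\dx\widetilde W$. Define
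\[
W\coloneqq\widetilde W-\int(\lambda+wu)\,\dx t,\qquad\PP\coloneqq\cE\Big(\int(\lambda+wu)\,\dx\widetilde W\Big)_T\cdot\QQ .
\]
This gives a basis on which the strategies \eqref{eq:chi} are admissible and $Y^i=Y$ for all $i$. Equation \eqref{eq:Kclock} becomes $\Psi(Y_T)=\kappa(s_0,0)+\lambda B_T-\frac q2A_T$. Consequently, $U'(Y_T)=e^{-\Psi(Y_T)-a^*Y_T}$ is a constant multiple of $\cE(-\int(\lambda+a^*u)\dx W)_T$. By Lemma \ref{lem:br} b), we have a Nash equilibrium. This completes the proof of a).

\emph{Step 6: The monotone case.} Under the assumption of c), $\Psi$ is monotone. So $p$ has no zero and has the asserted sign, and the SDE in \eqref{eq:equilibrium} has locally Lipschitz coefficients on $[0,T)\times\R$. Pathwise uniqueness holds. By Step 5 and the Yamada--Watanabe theorem, every basis carries a solution which is adapted to $W$ and has the law found above. Since the increments of $W$ after $t$ are independent of $\cF_t$, the bound \eqref{eq:bmo} carries over to this basis. So does the identity for $U'(Y_T)$, and Lemma \ref{lem:br} b) applies again. Uniqueness follows from b).
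\end{proof}

\begin{remark}
For $a\equiv1/\delta$ one can take $\kappa$ affine, and $p\equiv1/\delta-a^*$. Then \eqref{eq:equilibrium} is the constant equilibrium of \cite{BG24} for $\delta_1=\cdots=\delta_n=\delta$.
\end{remark}

\section{Equilibria when risk aversion crosses the critical level}\label{sec:crossing}

In the next two subsections we treat the remaining case:
\begin{itemize}
\item[(C)] $a-a^*$ takes both signs, and $a$ does not cross $a^*$ upwards.
\end{itemize}
Then $p(t,\cdot)$ has a unique zero $y^*(t)$. Fix an equilibrium on some basis and put $Z_t\coloneqq Y_t-y^*(t)$. All investors are long when $Z_t<0$ and short when $Z_t>0$.

\subsection{Size of the positions}

On each interval $[0,t]$ with $t<T$, Proposition \ref{prop:pde} b) and $\cN\kappa=0$ give $\kappa_{yy}=-q+O(|\kappa_y|)$. Therefore
\begin{equation}\label{eq:expansion}
\frac{\lambda}{u_r}=p(r,Y_r)=-qZ_r+O(Z_r^2),
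\end{equation}
with a deterministic constant in the error term. Moreover, $\dx Z=u\,\dx B+(w-\dot y^*u^{-2})\,\dx A$, and $u^{-2}$ is bounded. Thus, \emph{in the clock $A$, the process $Z$ is a $\PP^0$-Brownian motion with bounded drift.} Let $\ell_t$ be the local time of $Z$ at zero. Large positions obey a power law whose exponent does not depend on $U$.

\begin{proposition}\label{prop:tail}
Assume (A1), (A2) and (C), and let $0<t<T$. Then $\PP(\ell_t>0)>0$, and for either sign
\[
\lim_{x\to\infty}x^3\int_0^t\mathbf 1_{\{\pm\pi^i_r>x\}}\,\dx r=\Big(\frac{\chi_i}{\sigma}\Big)^3\frac{\lambda}{3q}\,\ell_t\qquad\text{a.s.}
\]
\end{proposition}

\begin{proof}
We have $A_t\geq ct$. On the interval $[0,ct]$ of the clock $A$, the law of $Z$ is equivalent to that of a Brownian motion. This gives the first claim. The drift of $Z$ is absolutely continuous with respect to $\langle Z\rangle=A$, so its local times are continuous in space \cite[Theorem VI.1.7]{RY99}. By \eqref{eq:expansion}, $\dx r=\lambda^{-2}q^2Z_r^2(1+O(Z_r))\,\dx\langle Z\rangle_r$ near $Z_r=0$. The occupation times formula yields
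\begin{equation}\label{eq:occupation}
\lim_{\eps\downarrow0}\eps^{-3}\int_0^t\mathbf 1_{\{0<\mp Z_r<\eps\}}\,\dx r=\frac{q^2}{3\lambda^2}\,\ell_t .
\end{equation}
By \eqref{eq:chi} and \eqref{eq:expansion}, $\pm\pi^i_r>x$ means that $0<\mp Z_r<(1+o(1))\chi_i\lambda/(\sigma qx)$.
\end{proof}

\subsection{Nonexistence in the Brownian filtration}

To leading order, \eqref{eq:expansion} says that $\dx Z=-\lambda\,\dx B/(qZ)$. This equation is invariant under $Z\mapsto-Z$, like Tanaka's equation. The exact dynamics have no such symmetry. We show instead that resampling $B$ on a very short interval can reverse the sign of a long excursion of $Z$, and that this happens too often for $Z$ to be a function of $B$.

\begin{theorem}\label{thm:weak}
Assume (A1), (A2) and (C). Consider any basis and any $\sigma$-field $\cG\subset\cF$ which is independent of $W$. No Nash equilibrium is progressively measurable with respect to the completion $(\cH_t)$ of the filtration $\cG\vee\sigma(W_r:r\leq t)$. In particular, the game has no Nash equilibrium if $(\cF_t)$ is generated by $W$.
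\end{theorem}

\begin{proof}
Suppose that there is such an equilibrium. We work on $[0,T/2]$ under $\PP^0$, so that $B$ is an $(\cH_t)$-Brownian motion independent of $\cG$. The process $Z$ is $(\cH_t)$-adapted. Hence $Z(\omega)=F(\omega,B(\omega))$ for a nonanticipative map $F$ which is measurable with respect to the product of $\cG$ and the Borel $\sigma$-field. Below, $\eps>0$ is small and constants do not depend on it.

\emph{Step 1: Both sides are reached quickly.} By \eqref{eq:expansion}, $c_1Z^2\leq u^{-2}\leq C_1Z^2$ for small $|Z|$. Put $h=9C_1\eps^4$. For $t\leq T/4$, let $E_t^\pm$ be the event that $Z$ has a zero in $[t,t+h)$ and $\pm Z_{t+h}\geq\eps$. We claim that
\begin{equation}\label{eq:bothsides}
\PP^0(E_t^\pm\,|\,\cH_t)\geq c\quad\text{on }\{|Z_t|\leq\eps\}.
\end{equation}
Consider $\pm Z/\eps$ after time $t$ in the clock $r=(A-A_t)/\eps^2$, continued as a Brownian motion after the clock value which corresponds to $T/2$. This is a Brownian motion with bounded drift, started in $[-1,1]$. Let $r_1=1+9C_1/c_1$. By Girsanov's theorem, the following has conditional probability at least $c$: for $r\in[0,1]$ the path stays in $[-3,3]$ and visits zero, and for $r\in[1,r_1]$ it stays in $[1,3]$. On this event the first phase takes real time at most $h$, and the second phase cannot be completed in real time less than $h$. Thus $E_t^\pm$ occurs.

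\emph{Step 2: A lower bound which is the same on both sides.} Let $m(t)=\max_y\kappa(s_t,y)$, which is a Lipschitz function, and $R_t\coloneqq(m(t)-\kappa(s_t,Y_t))/\lambda$. Then $R\geq0$, and $R_t=0$ if and only if $Z_t=0$. By \eqref{eq:K},
\[
\dx R=-\dx B+\Big(\frac q{2\lambda}u^2+\frac{\dot m}\lambda\Big)\dx t .
\]
Integrating the expansion of $p$ gives $\lambda R=\frac q2Z^2+O(|Z|^3)$. Since $\kappa(s_t,\cdot)$ is quasiconcave, $R$ is small only if $Z$ is small, and $|Z|\geq\eps$ implies $R\geq c_2\eps^2$. For small $R$, \eqref{eq:expansion} gives $qu^2/(2\lambda)=(1+O(\sqrt R))/(4R)$. So whenever $R>0$, and whatever the sign of $Z$, the drift of $R$ is at least
\[
b(R)\coloneqq\frac1{4R}-C\big(1+R^{-1/2}\big).
\]
Let $\underline R$ solve $\dx\underline R=-\dx B+b(\underline R)\dx t$, started from $c_2\eps^2$ at a deterministic time. If $|Z|\geq\eps$ at that time, then $R\geq\underline R$ until $\underline R$ hits zero, because $b$ is locally Lipschitz on $(0,\infty)$. The scale density of $\underline R$ is comparable to $r^{-1/2}$ on $(0,1]$. Hence $\underline R$ reaches $1$ before $0$ with probability at least $c\eps$. By the strong Markov property,
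\begin{equation}\label{eq:survival}
\PP^0(\underline R\text{ has no zero up to time }T/2)\geq c\eps .
\end{equation}

\emph{Step 3: Resampling.} Proposition \ref{prop:tail}, \eqref{eq:occupation} and Fatou's lemma give $\int_0^{T/4}\PP^0(|Z_t|\leq\eps)\dx t\geq c\eps^3$. So there is $t_0\in[0,h)$ such that the points $t_j=t_0+jh\leq T/4$ satisfy
\begin{equation}\label{eq:grid}
\sum_j\PP^0(|Z_{t_j}|\leq\eps)\geq\frac c\eps .
\end{equation}
Enlarge the space by an independent Brownian motion $B'$. Let $B^j$ have the increments of $B'$ on $[t_j,t_{j+1}]$ and those of $B$ elsewhere, and put $Z^j=F(\cdot,B^j)$. Let $\xi=\mathbf 1_{\{Z_{T/2}>0\}}$, and let $G_j$ be the event that $Z$ has a last zero in $[0,T/2]$ which lies in $[t_j,t_{j+1})$. Define $\xi^j$ and $G_j'$ in the same way from $Z^j$.

The processes $Z$ and $Z^j$ agree up to $t_j$. Given $\cH_{t_j}$, they are independent and identically distributed on $[t_j,t_{j+1}]$. By \eqref{eq:bothsides}, on $\{|Z_{t_j}|\leq\eps\}$ there is a conditional probability of at least $c$ that $Z$ realizes $E^+_{t_j}$ and $Z^j$ realizes $E^-_{t_j}$. After $t_{j+1}$ both are driven by the same increments. The \emph{same} process $\underline R$, started at $t_{j+1}$, then keeps both away from zero for as long as it stays positive. It is independent of everything up to $t_{j+1}$. From \eqref{eq:survival} and \eqref{eq:grid} we obtain
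\begin{equation}\label{eq:lower}
\sum_j\E^0\big[|\xi-\xi^j|\,\mathbf 1_{G_j\cap G'_j}\big]\geq c\eps\sum_j\PP^0(|Z_{t_j}|\leq\eps)\geq c_3>0 .
\end{equation}

\emph{Step 4: Contradiction.} Choose $\varphi$ with $\E^0|\xi-\varphi|<c_3/4$, where $\varphi$ is a finite sum of products of a bounded $\cG$-measurable variable and a bounded Lipschitz functional of $B$. Let $\varphi^j$ be the same expression evaluated at $B^j$. The triples $(\xi,\varphi,\mathbf 1_{G_j})$ and $(\xi^j,\varphi^j,\mathbf 1_{G_j'})$ have the same law, and the events $G_j$ are disjoint. Hence the left side of \eqref{eq:lower} is at most
\[
2\,\E^0|\xi-\varphi|+\E^0\max_j|\varphi-\varphi^j| .
\]
The paths of $B$ and $B'$ are uniformly continuous, so $\max_j\|B-B^j\|_\infty\to0$ as $\eps\downarrow0$. The second term therefore tends to zero, which contradicts \eqref{eq:lower}.
\end{proof}

\begin{remark}
The equilibrium of Theorem \ref{thm:main} does not anticipate $W$, which remains a Brownian motion in the investors' filtration. The additional randomness is visible in the market, because $W$ and $S$ together reveal the drift $\mu+\alpha\bar\pi$, and hence $u$ and $Y$. For the same reason, the equilibrium stock price under (C) is not adapted to the Brownian motion which drives it.
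\end{remark}

\subsection{Influence of the parameter $\alpha$}

The price impact enters the classification through $a^*=\Gamma\alpha/(n\sigma^2)$, where $\Gamma\coloneqq2+(n-1)/(1-\hat\theta)$. Put
\[
\alpha_1\coloneqq\frac{n\sigma^2\underline a}\Gamma,\qquad\alpha_2\coloneqq\frac{n\sigma^2\overline a}\Gamma,\qquad\alpha_{\max}\coloneqq\frac{n\sigma^2\underline a}2 .
\]
Since $\Gamma>2$, we always have $\alpha_1<\alpha_{\max}$. Theorems \ref{thm:main} and \ref{thm:weak} immediately give the following.

\begin{corollary}\label{cor:alpha}
Let $a$ be monotone with $0<\underline a<\overline a<\infty$, and let $0\neq\alpha<\alpha_{\max}$.
\begin{itemize}
\item[a)] If $\alpha<\alpha_1$ or $\alpha>\alpha_2$, every basis carries a unique Nash equilibrium. The investors are long in the first case and short in the second.
\item[b)] If $\alpha_1<\alpha<\alpha_2$ and $a$ is nonincreasing, a Nash equilibrium exists on some basis and is unique in law, but there is none in the Brownian filtration.
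\item[c)] If $\alpha_1<\alpha<\alpha_2$ and $a$ is nondecreasing, no basis carries a Nash equilibrium.
\end{itemize}
\end{corollary}

The thresholds depend neither on $\mu$ nor on $T$. Stronger competition increases $\Gamma$ and so moves the critical interval towards zero.

\begin{example}
For $U(y)=-e^{-y}-e^{-y/2}$, risk aversion decreases from $1$ to $1/2$. Take $n=12$ and $\sigma=0.2$ as in \cite{BG24}, so that $\alpha_{\max}=0.12$. If all $\theta_i=0$, then $(\alpha_1,\alpha_2)\approx(0.0185,0.0369)$. If all $\theta_i=1/2$, then $(\alpha_1,\alpha_2)\approx(0.0104,0.0207)$.
\end{example}

\begin{remark}
For price takers, that is, for investors who regard $\Lambda$ as given, nonexistence in the Brownian filtration does not require a common utility function. Let $\alpha>0$, and let the risk aversions $a_i$ of the utility functions $U_i$ be nonincreasing, bounded and bounded away from zero, with
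\[
\sum_{i=1}^n\frac{w_i}{a_i(-\infty)}<1<\sum_{i=1}^n\frac{w_i}{a_i(+\infty)} .
\]
Suppose that such an equilibrium exists in the Brownian filtration. Lemma \ref{lem:br} a) holds with $k=0$, by using $h=\eps\mathbf 1_{[0,\tau]}$ in its proof. Martingale representation gives $M^i=M^i_0e^{-V}$ with $V=-\log\cE(-\int\Lambda\,\dx W)$. Let $I_i$ be the inverse of $-\log(U_i'/M^i_0)$. Then $Y^i-I_i(V)$ is bounded and vanishes at $T$.

Let $Y$, $u$ and $I$ be the averages of $Y^i$, $u^i$ and $I_i$ with weights $w_i/w$. Then \eqref{eq:system} holds with $K_t=V_t-wY_t-s_t$, $O=1$, $q=w^2$ and $\Psi(y)=I^{-1}(y)-wy$. This $\Psi$ is concave and Lipschitz, and its slope has a positive limit at $-\infty$ and a negative limit at $+\infty$. Steps 1 and 2 in the proof of Theorem \ref{thm:main}, and the proofs of Proposition \ref{prop:tail} and Theorem \ref{thm:weak}, use nothing else about the game. They show that $Y$ is not adapted to $W$, which is a contradiction.
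\end{remark}

\section{Conclusion}

For investors with a common utility function satisfying (A1) and (A2), the sign pattern of $a-a^*$ decides whether the price impact game has a strong equilibrium, only a weak one, or none at all in BMO strategies. Whenever an equilibrium exists, it is unique in law. The critical parameter of the CARA model is the degenerate case of an interval. With decreasing risk aversion and $\alpha$ in this interval, the market reaches its critical state with positive probability, positions become unbounded, and the choice between long and short is not determined by the Brownian motion. The endpoints of the interval, strategic investors with different utility functions, and nonlinear price impact are not covered by our results.

\end{document}
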